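# A Short Proof of the Risk Bound for Discrimination-free Pricing with Privatized Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrimination-free insurance price is built from one predictor per sensitive group. The paper *Discrimination-free Pricing with Privatized Sensitive Attributes* [DFP] trains these predictors when group membership is seen only through randomized response. Its main theorem bounds the corrected empirical risk in terms of the optimal true risk. We give a short proof from first principles, which applies one concentration inequality twice and then the triangle inequality. As printed, the theorem is false, so we prove a corrected statement and show by counterexample that each correction is needed. The corrected bound keeps the original rate and confidence level, has the explicit constant 4, and contains no VC-dimension term. The same argument handles an estimated noise rate.

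## 1 Introduction

Insurers are asked to remove the influence of attributes such as gender from their premiums, and are often barred from holding those attributes. The discrimination-free price of Lindholm et al. (2022) addresses the first demand by averaging group-specific prices. [DFP] addresses the second by letting a trusted third party (TTP) fit these prices from privatized group labels. It states guarantees in two scenarios:

1. Known noise rate (Theorem 4.3 of [DFP], its main theorem).
2. Unknown noise rate (Theorem 4.5 of [DFP], which is deduced from the first).

The original argument conditions on all configurations of the sample and controls the group counts by a Chernoff bound. It then computes bounded differences through two inverse matrices, applies McDiarmid's inequality, and appeals to VC theory. Two observations remove all of these steps. First, the empirical risk of each group is a ratio of two i.i.d. averages. Second, the theorem bounds the *empirical* risk of a minimizer, so concentration is needed at only one hypothesis.

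This paper makes three contributions:

1. We prove the main theorem in corrected form, for every hypothesis class with bounded loss (Theorem 4.2). The whole proof is Appendices A.1 and A.2, and it invokes no external theorem.
2. We reuse the proof for an unknown noise rate (Theorem 4.4) and for a bound that is uniform over the class (Proposition 4.5).
3. We show that the printed theorems cannot be proved as they stand (Section 5). The probability $\mathbb P(S=k^*)$ must become $\mathbb P(D=k^*)$. Errors larger than the whole range of the risk must be truncated, or else the sample-size condition must change. An error in the noise rate must enter additively.

## 2 Background and Related Work

### 2.1 Learning from Privatized Attributes

Debiasing randomized response goes back to Warner (1965). Applied to losses, it is the method of unbiased estimators of Natarajan et al. (2013), extended by van Rooyen & Williamson (2015) and Patrini et al. (2017). Our weights $w_k$ are theirs. Mozannar et al. (2020) estimate group-conditional quantities under the same mechanism, and the proof in [DFP] follows their approach. Their Lemma 1 is stated with true group probabilities, as our bound is.

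Our other tools are also known. Lemma 4.1 is a special case of Theorem 3.5 of Pinelis (1994), whose use of the hyperbolic cosine we borrow; see also Kallenberg & Sztencel (1991). Centering the numerator of a ratio is classical in survey sampling (Cochran, 1977). An inequality like our Eq. (7) is used for self-normalized importance sampling (Agapiou et al., 2017). Our contribution is the reduction of the theorem to these tools, together with the corrections.

### 2.2 Guarantees in Insurance Pricing

The closest work is Zhang, Liu & Shi (2025), a later version of [DFP]. It weights each group's risk by the group's probability, which removes the random denominators. For that objective it states an excess-risk bound in terms of Rademacher complexity. That is a different statement, and we do not reprove it. We treat the original unweighted objective, without symmetrization or any complexity measure. For the weighted objective, the inequality of [DFP] holds with none of our corrections (Proposition 4.3(b)).

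## 3 Preliminaries & Problem Formulation

Let $Z=(T(X),Y)$ consist of the transformed features and the response. As in the original proof, $T$ is fixed. The sensitive attribute $D$ takes values in $[d]$, where $d\ge2$. Given $(Z,D)$, its privatized version $S$ equals $D$ with probability $\pi>1/d$, and equals each other value with probability $\bar\pi=(1-\pi)/(d-1)$. Put $p_k=\mathbb P(D=k)>0$ and $q_k=\mathbb P(S=k)$. The TTP sees $n$ i.i.d. copies of $(Z,S)$, and $P_n$ denotes the sample average.

Each $g\in\mathcal F$ has loss $\ell_g(Z)=L(g(T(X)),Y)\in[0,B]$, where $B$ is the $\phi(M)$ of [DFP].

**Definition 3.1.** Risk: for $f=(f_1,\dots,f_d)\in\mathcal F^d$,
$$\mathcal R(f)=\sum_{k}\mathcal R_k(f_k),\qquad \mathcal R_k(g)=\mathbb E[\ell_g(Z)\mid D=k].$$

**Definition 3.2.** Weights: with $C_1=\frac{\pi+d-2}{d\pi-1}\ge1$,
$$w_k(s)=\frac{\mathbf 1\{s=k\}-\bar\pi}{\pi-\bar\pi}=\begin{cases}C_1,&s=k,\\[2pt] -\dfrac{C_1-1}{d-1},&s\ne k.\end{cases}\tag{1}$$
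The two expressions give, respectively,
$$\mathbb E[w_k(S)\mid Z,D]=\mathbf 1\{D=k\},\qquad \sum_k|w_k(s)|=2C_1-1.\tag{2}$$

Let $\Pi_{jk}=\mathbb P(D=k\mid S=j)$ and $N_j=\#\{i:S_i=j\}$. The empirical risk of [DFP] is
$$\sum_{k,j}\hat\Pi^{-1}_{kj}\,\frac1{N_j}\sum_{i:S_i=j}\ell_{f_k}(Z_i).\tag{3}$$
By Eq. (2), $\sum_j w_k(j)q_j\Pi_{jl}=p_k\mathbf 1\{k=l\}$, so $\Pi^{-1}_{kj}=w_k(j)q_j/p_k$. (For $d>2$, the off-diagonal entries are misprinted in [DFP].) The matrix $\hat\Pi^{-1}$ replaces $q_j$ by $N_j/n$ and $p_k$ by $\hat p_k=P_nw_k$. The counts $N_j$ cancel, and Eq. (3) takes the following form.

**Definition 3.3.** Empirical risk:
$$\hat{\mathcal R}(f)=\sum_k\hat{\mathcal R}_k(f_k),\qquad \hat{\mathcal R}_k(g)=\frac{P_n[w_k\ell_g]}{\hat p_k}.\tag{4}$$
If $\hat p_k=0$, we set $\hat{\mathcal R}_k=0$.

Write $\Delta_k=\hat{\mathcal R}_k(f_k)-\mathcal R_k(f_k)$, and let $k^*=k^*(f)$ maximize $|\Delta_k|$. Let $f^*$ minimize $\mathcal R$, and let $\hat f$ minimize $\hat{\mathcal R}$.

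**The printed statement.** Let $\delta\in(0,\frac12)$ and $n\ge8\ln(d/\delta)/\min_kq_k$. Theorem 4.3 of [DFP] asserts that, with probability at least $1-2\delta$,
$$\hat{\mathcal R}(f)\le\mathcal R(f^*)+K\sqrt{\frac{VC(\mathcal F)+\ln(2/\delta)}{2n}}\;\frac{2C_1Bd}{q_{k^*}},\tag{$\star$}$$
where $K$ depends only on $VC(\mathcal F)$. We have repaired the evident misprint $\ln(\delta/2)$. Here $f$ is a minimizer, since a fixed suboptimal $f$ would violate $(\star)$ as $n\to\infty$. We cover both $f=f^*$ and $f=\hat f$.

## 4 Risk Bounds for Discrimination-free Pricing

### 4.1 Known Noise Rate

The only probabilistic tool is Hoeffding's inequality for the Euclidean norm. All proofs are in Appendix A.

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_n$ be independent centered vectors in a Euclidean space, with $\|\xi_i\|\le b$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\Big\|\frac1n\sum_i\xi_i\Big\|\le b\sqrt{\frac{2\ln(2/\delta)}{n}}.$$

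**Theorem 4.2.** *Fix $f\in\mathcal F^d$, $n\ge1$ and $\delta\in(0,\frac12)$. With probability at least $1-2\delta$,*
$$\min\big\{|\hat{\mathcal R}(f)-\mathcal R(f)|,\;dB\big\}\le4\sqrt{\frac{\ln(2/\delta)}{2n}}\;\frac{2C_1Bd}{p_{k^*}}.\tag{5}$$
*In particular, if $n>32C_1^2\ln(2/\delta)/\min_kp_k^2$, then with probability at least $1-2\delta$ and with $k^*=k^*(f^*)$,*
$$\hat{\mathcal R}(\hat f)\le\hat{\mathcal R}(f^*)\le\mathcal R(f^*)+4\sqrt{\frac{\ln(2/\delta)}{2n}}\;\frac{2C_1Bd}{p_{k^*}}.$$

**Remark 1.** The risk $\mathcal R$ takes values in $[0,dB]$. The truncation in Eq. (5) therefore matters only when the error term is at least this entire range. Example 2 shows that it cannot be dropped under the printed sample-size condition.

**Remark 2.** Let $\rho=\max_kp_k/\min_kp_k$. Each $q_j$ is a convex combination of $p_1,\dots,p_d$, so $1/p_k\le\rho/q_j$ for all $j,k$. The second part of the theorem thus gives $(\star)$ with $K=4\rho$, at whichever hypothesis $k^*$ is evaluated. For balanced groups, $K=4$.

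Example 1 shows that a factor of order $\rho$ is necessary. Appendix G.3 of [DFP] loses it in the bounded-differences computation, where the ratio $\max_m\hat p_m/\hat p_{k^*}$ is replaced by 1.

Two variants of the empirical risk have no estimated denominator $\hat p_k$. They need neither truncation nor a new sample-size condition.

**Proposition 4.3.** *Let $\delta\in(0,\frac12)$.*

*(a) Suppose Eq. (3) is formed with the exact matrix $\Pi^{-1}$, and $n\ge8\ln(d/\delta)/\min_kq_k$. Then Eq. (5) holds without truncation, with probability at least $1-2\delta$.*

*(b) Replace $\mathcal R(f)$ by $\sum_kp_k\mathcal R_k(f_k)$ and $\hat{\mathcal R}(f)$ by $\sum_kP_n[w_k\ell_{f_k}]$. Then $(\star)$ holds for both minimizers with $K=1$, for every $n$, with probability at least $1-\delta$.*

### 4.2 Unknown Noise Rate

When $\pi$ is unknown, [DFP] splits the sample into $n_1$ disjoint blocks and computes an estimate $\hat C_{1,r}$ of $C_1$ from block $r$. The average $\hat C_1$ of these estimates replaces $C_1$ in the last expression of Eq. (1), and hence in Eq. (4). We keep the original assumptions, where $\|V\|_{\psi_1}=\inf\{t>0:\mathbb Ee^{|V|/t}\le2\}$.

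**Assumption A.** $\|\hat C_{1,r}\|_{\psi_1}\le M_g$ for all $r$.

**Assumption B.** $|\mathbb E\hat C_{1,r}-C_1|<\theta$ for all $r$.

**Theorem 4.4.** *Assume A and B, and put $H=M_g+(C_1+\theta)/\ln2$. Let $\delta\in(0,\frac13)$, $\theta<\tilde\epsilon<H$, and $n_1\ge H^2\ln(2/\delta)/(c(\tilde\epsilon-\theta)^2)$, where $c$ is the absolute constant in Bernstein's inequality. For fixed $f$, with probability at least $1-3\delta$, the empirical risk computed from $\hat C_1$ satisfies*
$$\min\big\{|\hat{\mathcal R}(f)-\mathcal R(f)|,\;dB\big\}\le\left(4C_1\sqrt{\frac{\ln(2/\delta)}{2n}}+\tilde\epsilon\right)\frac{2Bd}{p_{k^*}}.$$
*For $f=f^*$, the right side also bounds $\min\{\hat{\mathcal R}(\hat f)-\mathcal R(f^*),\,dB\}$.*

**Remark.** The same data may be used for $\hat C_1$ and for $\hat{\mathcal R}$. Theorem 4.5 of [DFP] asserts $(\star)$ with $C_1+\tilde\epsilon$ in place of $C_1$, so that $\tilde\epsilon$ is multiplied by $n^{-1/2}$. Example 3 rules this out.

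### 4.3 Uniform Bounds

The results above make no use of uniform convergence. It becomes relevant if one also wants to bound the *true* risk of $\hat f$, which $(\star)$ does not address.

Let $V$ be the VC-dimension of $\mathcal A=\{\{\ell_g>t\}:g\in\mathcal F,\ t\in\mathbb R\}$, and assume the usual measurability of suprema. Put $\gamma=K_0\sqrt{(V+\ln(2/\delta))/n}$, where $K_0$ is the absolute constant in the VC inequality of Appendix A.5.

**Proposition 4.5.** *Suppose $\pi$ is known. With probability at least $1-\delta$,*
$$\min\big\{|\hat{\mathcal R}(f)-\mathcal R(f)|,\;dB\big\}\le\frac{8C_1Bd\,\gamma}{p_{k^*(f)}}\quad\text{for all }f\in\mathcal F^d,$$
*and $\mathcal R(\hat f)\le\mathcal R(f^*)+16C_1B\gamma\sum_k1/p_k$.*

## 5 Counterexamples

All three examples have $d=2$ and $B=1$. In the first two, $\mathcal F=\{0\}$, $L(u,y)=|u-y|$, and $Y$ is Bernoulli$(\frac12)$ independently of $(D,S)$. There is only one hypothesis, so $K$ is a fixed number. When $\hat p_1\hat p_2\neq0$,
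$$\hat{\mathcal R}-\mathcal R=\sum_{k=1}^2\frac{P_n[w_k\,(Y-\frac12)]}{\hat p_k}.$$

### 5.1 The Group Probability

**Example 1.** Fix $\pi\in(\frac12,\frac34]$ and $p_1=p\le\frac13$, so that $q_1,q_2\ge\frac14$. By the central limit theorem and Slutsky's lemma, $\sqrt n(\hat{\mathcal R}-\mathcal R)$ converges in law to $N(0,\sigma^2)$, where
$$\sigma^2=\frac14\,\mathbb E\Big(\frac{w_1(S)}p+\frac{w_2(S)}{1-p}\Big)^2\ge\frac{q_1}4\Big(\frac{C_1}p-\frac{C_1-1}{1-p}\Big)^2\ge\Big(\frac{C_1}{8p}\Big)^2.$$
For $\delta=\frac18$, the error term of $(\star)$ is at most $16KC_1\sqrt{(\ln4)/n}$. The probability that $(\star)$ fails therefore has lower limit at least $\mathbb P\big(N(0,1)>128Kp\sqrt{\ln4}\big)$. This exceeds $2\delta=\frac14$ once $Kp$ is small.

Hence $K$ must grow like $1/p$, and the order $C_1/(p\sqrt n)$ is attained. The limit law is the same with the exact matrix $\Pi^{-1}$, since $N_j/(nq_j)\to1$.

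### 5.2 The Sample Size

**Example 2.** Take $p_1=p_2=\frac12$, so that $q_k=p_k$, and take $\pi=\frac12(1+n^{-1/2})$. Let $s_i=1$ if $S_i=1$, and $s_i=-1$ otherwise. Then $C_1\le\sqrt n$, and the two weights are $\frac12(1\pm\sqrt n\,s_i)$.

The pair $n^{-1/2}\sum_i\big(s_i,\ s_i(2Y_i-1)\big)$ converges in law to independent standard normals $(G,G')$. Hence $\hat{\mathcal R}-\mathcal R$ converges in law to
$$W=\frac{G'}{2(1+G)}-\frac{G'}{2(1-G)}=\frac{GG'}{G^2-1}.$$
For $t\ge1$, we have $W>t$ whenever $G'>1$ and $1<G<1+\frac1{2t}$. So $\mathbb P(W>t)\ge c_0/t$ for an absolute constant $c_0>0$.

The error term of $(\star)$ is at most $t_\delta=8K\sqrt{\ln(2/\delta)/2}$. Choose $\delta$ so small that $t_\delta\ge1$ and $c_0/t_\delta>2\delta$. For large $n$, the printed sample-size condition holds, yet $(\star)$ fails with probability greater than $2\delta$.

### 5.3 The Estimation Error of the Noise Rate

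**Example 3.** Take $p_1=p_2=\frac12$ and $\pi=\frac34$, so that $C_1=\frac32$. Let $X=Y=D$ with identity transformations, so the anchor points required in [DFP] exist. Let $\mathcal F$ consist of the constants 1 and 2, with the 0–1 loss. Then $\mathcal R(f^*)=0$.

Suppose the class used to estimate $\mathbb P(S=1\mid X)$ consists of a single constant in $(\frac34,1]$. Every block then returns $\hat C_{1,r}=C_1-\beta$ for a fixed $\beta\in(0,\frac12]$. Assumptions A and B hold with $M_g=C_1/\ln2$ and $\theta=2\beta$, and $\tilde\epsilon=3\beta$ is admissible.

Fix an admissible $n_1$ and let $n\to\infty$. By the law of large numbers,
$$\hat{\mathcal R}_k(k)\to\tfrac14\hat C_1+\tfrac34(1-\hat C_1)=\beta/2,$$
and the empirical risk of the other constant tends to $1-\beta/2$. Thus $\hat{\mathcal R}(\hat f)$ and $\hat{\mathcal R}(f^*)$ both tend to $\beta=\tilde\epsilon/3$, while the bound printed in Theorem 4.5 of [DFP] tends to 0.

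## 6 Discussion & Conclusion

Once the corrected risk of each group is written as a ratio, the main theorem of [DFP] reduces to concentration of a numerator and a denominator. The ratio also explains the three corrections. Its denominator estimates the true group probability. That denominator can be close to zero when privacy is strong. A wrong noise rate biases the ratio by an amount that more data does not remove. We have not tried to optimize the constants or the dependence on the number of groups.

## A Deferred Proofs

### A.1 Lemma 4.1 Proof

Scale so that $b=1$, and fix $\lambda>0$. The function $u\mapsto\cosh(\lambda\sqrt u)$ is increasing and convex on $[0,\infty)$, because its power series has positive coefficients. For a fixed vector $v$ of norm $r$,
$$\|v+\xi_i\|^2\le r^2+1+2\langle v,\xi_i\rangle.$$
The right side lies in $[(r-1)^2,(r+1)^2]$, and its mean is the midpoint of this interval. Bounding the convex function by its chord gives
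$$\mathbb E\cosh(\lambda\|v+\xi_i\|)\le\tfrac12\big[\cosh(\lambda(r-1))+\cosh(\lambda(r+1))\big]=\cosh(\lambda r)\cosh\lambda.$$
By independence and induction, $\mathbb E\cosh(\lambda\|\sum_i\xi_i\|)\le(\cosh\lambda)^n\le e^{n\lambda^2/2}$. Since $\cosh x\ge e^x/2$, Markov's inequality gives $\mathbb P(\|\sum_i\xi_i\|\ge n\lambda)\le2e^{-n\lambda^2/2}$. Take $\lambda=\sqrt{2\ln(2/\delta)/n}$. $\square$

### A.2 Theorem 4.2 Proof

Put $\eta=4C_1\sqrt{\ln(2/\delta)/(2n)}$ and $U_k=P_n\big[w_k\,(\ell_{f_k}-\mathcal R_k(f_k))\big]$.

**Step 1: two averages.** By Eq. (2), the random vectors
$$\Big(w_k(S)\big(\ell_{f_k}(Z)-\mathcal R_k(f_k)\big)\Big)_{k\le d}\qquad\text{and}\qquad\big(w_k(S)-p_k\big)_{k\le d}$$
are centered. Their $\ell_1$ norms, and hence their Euclidean norms, are at most $2C_1B$ and $2C_1$. Apply Lemma 4.1 to each. With probability at least $1-2\delta$,
$$|U_k|\le B\eta\quad\text{and}\quad|\hat p_k-p_k|\le\eta\qquad\text{for all }k.\tag{6}$$

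**Step 2: their ratio.** By Eq. (4), $\hat p_k\Delta_k=U_k$ unless $\hat p_k=0$. In either case $|\hat p_k\Delta_k|\le|U_k|$. Since $p_k\le|\hat p_k|+|\hat p_k-p_k|$,
$$p_k\min\{|\Delta_k|,B\}\le|\hat p_k\Delta_k|+B|\hat p_k-p_k|\le2B\eta.\tag{7}$$
Take $k=k^*$ and use $|\hat{\mathcal R}(f)-\mathcal R(f)|\le d|\Delta_{k^*}|$. This is Eq. (5).

The stated lower bound on $n$ says that $2\eta<\min_kp_k$. The right side of Eq. (5) is then less than $dB$, so the truncation is inactive. Finally, take $f=f^*$ and note that $\hat{\mathcal R}(\hat f)\le\hat{\mathcal R}(f^*)$ by definition. $\square$

### A.3 Proposition 4.3 Proof

(a) The binomial Chernoff bound gives $\mathbb P(N_j<nq_j/2)\le e^{-nq_j/8}\le\delta/d$. So, with probability at least $1-\delta$, every $N_j\ge nq_j/2$. Condition on such values of $S_1,\dots,S_n$.

By Eq. (2), $p_k\mathcal R_k(g)=\sum_jw_k(j)q_j\,\mathbb E[\ell_g\mid S=j]$. Therefore
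$$p_k\Delta_k=\frac1n\sum_i\frac{nq_{S_i}}{N_{S_i}}\,w_k(S_i)\big(\ell_{f_k}(Z_i)-\mathbb E[\ell_{f_k}(Z_i)\mid S_i]\big).$$
As vectors indexed by $k$, the summands are conditionally independent and centered, with norm at most $4C_1B$. Lemma 4.1 gives $\max_kp_k|\Delta_k|\le2B\eta$ with conditional probability at least $1-\delta$. Take $k=k^*$ as before.

(b) The scalar $\sum_kw_k(S)\ell_{f_k^*}(Z)$ lies in $[-(C_1-1)B,\,C_1B]$. By Eq. (2), its mean is the weighted risk of $f^*$. With probability at least $1-\delta$, Lemma 4.1 bounds the deviation of its sample average by $B\eta$. Since $d/q_{k^*}\ge2$, this is at most the error term of $(\star)$ with $K=1$. The empirical minimizer has no larger empirical risk than $f^*$. $\square$

### A.4 Theorem 4.4 Proof

**Step 1: the noise estimate.** This step is as in [DFP]. Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3) concerns $n_1$ independent centered variables of $\psi_1$-norm at most $H$. It states that their average exceeds $t$ in absolute value with probability at most $2\exp(-cn_1\min\{t^2/H^2,\,t/H\})$.

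A constant $a$ has $\psi_1$-norm $|a|/\ln2$, so Assumptions A and B give $\|\hat C_{1,r}-\mathbb E\hat C_{1,r}\|_{\psi_1}\le H$. Take $t=\tilde\epsilon-\theta<H$ and use Assumption B again. Then $|\hat C_1-C_1|\le\tilde\epsilon$ with probability at least $1-\delta$.

**Step 2: perturbing the weights.** On this event, replacing $C_1$ by $\hat C_1$ in Eq. (1) changes every weight by at most $\tilde\epsilon$. It therefore changes $U_k$ by at most $B\tilde\epsilon$ and $\hat p_k$ by at most $\tilde\epsilon$. So, with probability at least $1-3\delta$, Eq. (6) holds for the new weights with $\eta+\tilde\epsilon$ in place of $\eta$. The derivation of Eq. (5) from Eq. (6) is deterministic and applies unchanged. The last claim follows from $\hat{\mathcal R}(\hat f)\le\hat{\mathcal R}(f^*)$. $\square$

### A.5 Proposition 4.5 Proof

The VC inequality states that a class $\mathcal C$ of VC-dimension at most $V$ satisfies $\sup_{C\in\mathcal C}|P_n(C)-\mathbb P(C)|\le\gamma$ with probability at least $1-\delta$. See Vershynin (2018, Theorem 8.3.23) for the expectation and McDiarmid (1989) for the deviation.

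**Step 1: the two averages, uniformly.** Take $\mathcal C=\{A\times\{j\}:A\in\mathcal A,\ j\in[d]\}$. A set shattered by $\mathcal C$ lies in a single slice $\{S=j\}$, and $\emptyset\in\mathcal A$, so $\mathcal C$ has VC-dimension at most $V$. Since $\sum_j|w_k(j)|\le2C_1$, on the event above
$$|(P_n-\mathbb E)[w_k\mathbf 1_A]|\le2C_1\gamma\qquad\text{for all }k\text{ and all }A\in\mathcal A.$$
Taking $A$ to be the whole space gives $|\hat p_k-p_k|\le2C_1\gamma$. Writing $\ell_g=\int_0^B\mathbf 1\{\ell_g>t\}\,dt$ gives, for every $f$,
$$|U_k|=\big|(P_n-\mathbb E)[w_k\ell_{f_k}]-\mathcal R_k(f_k)(\hat p_k-p_k)\big|\le4C_1B\gamma.$$
Hence Eqs. (6) and (7) hold for all $f$ at once, with $4C_1\gamma$ in place of $\eta$. This proves the first claim.

**Step 2: the true risk.** Each $\hat f_k$ minimizes $\hat{\mathcal R}_k$. So $\mathcal R_k(\hat f_k)-\mathcal R_k(f_k^*)$ is at most the sum of the values of $|\Delta_k|$ at $\hat f$ and at $f^*$. It is also at most $B$. By Eq. (7), it is therefore at most $16C_1B\gamma/p_k$. Sum over $k$. $\square$
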